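# SPARSE EVALUATION OF COMPOSITIONS WITH NONSMOOTH OR CRITICALLY GROWING NONLINEARITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal F$ be a real function of subcritical growth, and regard $u\mapsto\mathcal F(u)$ as a map from $H^t$, $t>0$, into its dual. Cohen, Dahmen, and DeVore proved that this map preserves the wavelet tree approximation rate $N^{-s}$ for $s<(r+t)/d$, where $r$ is limited by the differentiability of $\mathcal F$. For locally Lipschitz $\mathcal F$ and wavelets of sufficiently high order, we replace differentiability by a condition of Besov–Morrey type and admit critical growth. If the growth is subcritical and the basis is of Daubechies type inside the domain, the condition determines the exact threshold between the rates that are boundedly preserved and those that are not. For such bases and $d\ge2$, the threshold for a nonpolynomial power of degree $q\ge1$, up to and including the critical degree, is $(q+t+1/2)/(d-1)$. The earlier theorem cannot go beyond $(q+t)/d$. The behavior at the threshold itself is left open.

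**Key words.** nonlinear mappings, tree approximation, critical growth, Besov–Morrey conditions, adaptive evaluation

**AMS subject classifications.** 41A25, 42C40, 46E35, 47H30, 65T60

## 1. Introduction

An adaptive wavelet solver for an equation such as $-\Delta u+\mathcal F(u)=f$ must repeatedly approximate the coefficients of $\mathcal F(u)$ from those of $u$. If the nonlinear term is evaluated on its own, one needs it to be as sparse as $u$. Sparsity is measured here by the classes $\mathcal A^s$ of sequences that can be approximated with error $O(N^{-s})$ on trees with $N$ nodes. This leads to the following question: given $\mathcal F$, for which $s$ does the coefficient map $\mathbf F$ preserve $\mathcal A^s$?

The basic result is due to Cohen, Dahmen, and DeVore [7, Theorems 3.2 and 4.1]. They obtain
$$\|\mathbf F(\mathbf u)\|_{\mathcal A^s}\le C(\|\mathbf u\|_{\ell_2})\,(1+\|\mathbf u\|_{\mathcal A^s})\tag{1.1}$$
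for $s<(r+t)/d$. The integer $r$ is limited by the order of the wavelets and by the number of derivatives of $\mathcal F$. When $t<d/2$, the growth exponent of $\mathcal F$ must be strictly smaller than $p^*=(d+2t)/(d-2t)$. Later work treats the computation of the predicted coefficients [1] and residual evaluation for polynomial nonlinearities [14].

Composition in Besov spaces has a large literature; see [6, 15]. The map $u\mapsto|u|$ is bounded for smoothness below $1+1/p$ [4, 13], also for $p<1$ above the usual lower limit [16, section 25]. Powers are studied in [12], and an optimal calculus for certain Besov algebras on the line is given in [5]. These results suggest that an isolated singularity of $\mathcal F$ costs less than the count of derivatives in [7] indicates. However, $\mathcal A^s$ is not a Besov space, its elements may represent unbounded functions, and input and output are measured in different norms.

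We consider scalar, locally Lipschitz $\mathcal F$, and $C^m$ wavelets with $m\ge\max\{2,t+1/2\}$ vanishing moments. Our results are as follows.

- Estimate (1.1) holds under a Besov–Morrey condition on $\mathcal F$, with critical growth allowed, in the range (3.4) below (Theorem 3.6).
- The condition defines a number $s^*(\mathcal F)$ such that $\mathbf F$ is bounded on $\mathcal A^s$ for $s<\min\{s^*(\mathcal F),(m-t)/d\}$. For subcritical growth and bases of Daubechies type in the interior, $\mathbf F$ is not bounded on $\mathcal A^s$ for any $s>s^*(\mathcal F)$ (Theorem 4.2).
- For powers of degree $q\ge1$, with $q\le p^*$ if $t<d/2$, estimate (1.1) holds when $s(d-1)<q+t+1/2$ and $s<(m+t)/d$. For nonpolynomial powers, the bases just mentioned, and $m>q$, the first bound cannot be raised (Theorem 5.2).

For instance, take $t=1$ and wavelets of high order. For $\max\{u,0\}$ in two dimensions the range grows from at most $s<1$ to $s<5/2$. For $|u|u$ in three dimensions it grows from $s<1$ to $s<7/4$.

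The proof rests on the fact that a level set of a nearly affine function meets only $O(2^{k(d-1)})$ of the $2^{kd}$ subcubes of generation $k$. The same count controls the cubes on which a polynomial is not nearly affine. Replacing a function by Taylor polynomials and iterating over blocks of scales is in the spirit of Yomdin [17].

Section 2 fixes the setting. Section 3 constructs the trees and proves the main estimate. Section 4 contains the converse, and section 5 verifies the assumptions for concrete nonlinearities. We do not treat the residual thresholding classes or the nonlinearities with several arguments that are also considered in [7].

## 2. Problem formulation

### 2.1. Wavelet prerequisites

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and $H$ a closed subspace of $H^t(\Omega)$, $t>0$. Put
$$\delta:=d/2-t,\qquad \beta:=d/2+t,$$
so that $p^*=\beta/\delta$ when $\delta>0$.

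Let $\mathcal D$ be the set of dyadic cubes of levels $j\ge0$ that meet $\Omega$. A cube $Q$ has level $j_Q$, side $h_Q=2^{-j_Q}$, and center $x_Q$. Let $Q^*$ be the closed concentric cube of side $\kappa h_Q$, where $\kappa\ge1$ is fixed. Then $Q'\subset Q$ implies $Q'^*\subset Q^*$.

Fix an integer $m\ge\max\{2,t+1/2\}$ and a Riesz basis $\Psi=\{\psi_\lambda:\lambda\in\mathcal J\}$ of $H$ with the following properties.

**(W1)** Each $\lambda$ is attached to a cube $Q(\lambda)\in\mathcal D$ of level $|\lambda|$, with boundedly many indices per cube. If $|\lambda|\ge1$, then $\lambda$ has a parent of level $|\lambda|-1$ whose cube lies within distance $C2^{-|\lambda|}$ of $Q(\lambda)$.

**(W2)** Each $\psi_\lambda$ is the restriction of a function in $C^m(\mathbb R^d)$, again denoted by $\psi_\lambda$. This function is supported in $Q(\lambda)^*$ and satisfies $\|D^\alpha\psi_\lambda\|_{L_\infty}\lesssim2^{(|\alpha|+\delta)|\lambda|}$ for $|\alpha|\le m$.

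**(W3)** For $|\lambda|\ge1$, $\psi_\lambda$ is orthogonal in $L_2(\Omega)$ to the polynomials of degree less than $m$.

For $u=\sum u_\lambda\psi_\lambda$ we write $\mathbf u=(u_\lambda)$ and
$$\mathbf F(\mathbf u):=\Big(\int_\Omega\mathcal F(u)\psi_\lambda\Big)_{\lambda\in\mathcal J}.$$
The $\ell_2$ norm is denoted by $\|\cdot\|$.

### 2.2. Tree approximation

A tree is a set of indices, or of cubes, that contains the parents of its elements. Its outer leaves are the elements outside it whose parents belong to it. We set
$$\|\mathbf u\|_{\mathcal A^s}:=\|\mathbf u\|+\sup_{N\ge1}N^s\inf\{\|\mathbf u-\mathbf u|_{\mathcal T}\|:\mathcal T\text{ a tree},\ \#\mathcal T\le N\}.$$
With a rate $s>0$ we always associate
$$\frac1\tau:=s+\frac12,\qquad\sigma:=sd-t,$$
and we define $\tau_0,\sigma_0$ in the same way from $s_0$. Thus
$$\frac d\tau=\sigma+\beta,\qquad\sigma-\frac1\tau=s(d-1)-t-\frac12.\tag{2.1}$$
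Let $\|\mathbf u\|_{\ell^w_\tau}:=\sup_nn^{1/\tau}u_n^*$, where $(u_n^*)$ is the nonincreasing rearrangement of $(|u_\lambda|)$. Then $\|\mathbf u\|_{\ell_\tau^w}\lesssim\|\mathbf u\|_{\mathcal A^s}$; see [7, Proposition 2.1].

We shall often use the inequality
$$\Big\|\Big(\sum_{B\supseteq Q}2^{-\gamma(j_Q-j_B)}g_B\Big)_{Q\in\mathcal D}\Big\|_{\ell_r}\lesssim\|g\|_{\ell_r},\qquad r>0,\quad\gamma r>d.\tag{2.2}$$
It holds because the terms with $j_Q-j_B=k$ form a sequence of quasi norm at most $2^{-k(\gamma-d/r)}\|g\|_{\ell_r}$.

## 3. Sparsity preserving compositions

### 3.1. General assumptions

Let $p:=p^*$ if $t<d/2$. Otherwise let $p\ge1$ be any finite number.

**Assumption G.** For some $1\le q\le p$,
$$|\mathcal F(y)-\mathcal F(y')|\lesssim(1+|y|+|y'|)^{q-1}|y-y'|,\qquad y,y'\in\mathbb R.$$

As in [7, Proposition 4.1], Hölder's inequality and the embedding $H^t\subset L_{q+1}$ give
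$$\|\mathbf F(\mathbf u)-\mathbf F(\mathbf v)\|\lesssim(1+\|\mathbf u\|+\|\mathbf v\|)^{q-1}\|\mathbf u-\mathbf v\|.\tag{3.1}$$

The second assumption concerns the wavelet coefficients of $\mathcal F$ itself. Let $\varphi,a\in C^m(\mathbb R)$ be a Daubechies scaling function and wavelet, with $\int\varphi=1$ and at least $m$ vanishing moments [10]. For a dyadic interval $I\subset\mathbb R$ put
$$a_I(y):=a\Big(\frac{y-\inf I}{|I|}\Big),\qquad c_I:=\frac1{|I|}\int\mathcal Fa_I .$$
The letter $R$ always denotes one of the numbers $1,2,4,\dots$. Let $\mathcal F_R$ be the orthogonal projection of $\mathcal F$ onto the functions $\varphi(\cdot/R-k)$, $k\in\mathbb Z$. Then
$$\mathcal F=\mathcal F_R+\sum_{|I|\le R}c_Ia_I,\qquad|\mathcal F_R^{(n)}|\lesssim R^{p-n}\ \text{ on }[-R,R],\quad 0\le n\le m.\tag{3.2}$$
The series, summed by levels, converges locally uniformly. For a dyadic interval $J$ define
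$$\Phi_s(J):=\Big(\sum_{I\subseteq J}\big(|I|/|J|\big)^{1-\sigma\tau}|c_I|^\tau\Big)^{1/\tau}.$$
This is the wavelet form of the $B^\sigma_\tau(L_\tau)$ seminorm of $\mathcal F$ on $J$, after rescaling $J$ to unit length.

**Assumption $\mathrm M(s_0,\theta)$.** Here $s_0>t/d$ and $0<\theta\le1$. There is a constant $C$ such that
$$\Phi_{s_0}(J)\le CR^p\big(|J|/R\big)^\theta\quad\text{for all }R\text{ and all dyadic }J\subset[-R,R].\tag{3.3}$$

In the rest of this section both assumptions hold, and $s$ satisfies
$$0<s<s_0,\qquad sd-t<\theta\min\{m,\,sd+t\}.\tag{3.4}$$
For $\theta=1$ the second condition is simply $s<(m+t)/d$. Since (3.4) is strict and (3.3) weakens as $\theta$ decreases, we assume in the proofs that $\theta<1$.

Put $\zeta:=\max\{\theta,\sigma_0-1/\tau_0\}$. If $J'$ is the interval $[0,R)$ or $[-R,0)$ containing $J$, then $\Phi_{s_0}(J)\le(|J|/R)^{\sigma_0-1/\tau_0}\Phi_{s_0}(J')$. Hence
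$$|c_J|\le\Phi_{s_0}(J)\lesssim R^p\big(|J|/R\big)^\zeta,\qquad J\subset[-R,R].\tag{3.5}$$
Moreover,
$$\zeta>\sigma-1/\tau,\tag{3.6}$$
because by (2.1) the right side is strictly increasing in $s$ if $d\ge2$, and negative if $d=1$.

### 3.2. Local indicators

Fix a finitely supported $\mathbf v$, and let $v_j:=\sum_{|\mu|\le j}v_\mu\psi_\mu$ on $\mathbb R^d$, with $v_{-1}:=0$. Constants are independent of $\mathbf v$ unless stated otherwise. Write
$$[f]_{n,Q}:=h_Q^n\max_{|\alpha|=n}\|D^\alpha f\|_{L_\infty(Q^*)}.$$
For a cube $Q$ of level $j$ define
$$b_Q:=\mathbf 1_{\{j=0\}}+2^{\delta j}\sum_{|\mu|=j,\ Q(\mu)^*\cap Q^*\ne\emptyset}|v_\mu|,$$
$$R_Q:=\sum_{B\supseteq Q}b_B,\qquad e_Q:=\sum_{B\supseteq Q}2^{-m(j-j_B)}b_B,$$
$$D_n(Q):=[v_j]_{n,Q},\qquad\omega_Q:=e_Q+\sum_{n=1}^mD_n(Q),\qquad y_Q:=v_j(x_Q).$$
The numbers $R_Q$, $\omega_Q$, and $e_Q$ control, respectively, the size of $v_j$ on $Q^*$, its oscillation, and its distance from polynomials. Note that $R_Q\ge1$, $e_Q>0$, and $b_Q\le e_Q\le\min\{\omega_Q,R_Q\}$. Also $|v_j-y_Q|\lesssim\omega_Q$ on $Q^*$.

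Let $\pi_Q$ be the Taylor polynomial of $v_j$ of degree $m-1$ at $x_Q$.

**Lemma 3.1.** *For $0\le n\le m$,*
$$[v_j-v_{j-1}]_{n,Q}\lesssim b_Q,\qquad[v_j-\pi_Q]_{n,Q}\lesssim e_Q,\qquad D_0(Q)+\omega_Q\lesssim R_Q.\tag{3.7}$$
*If $Q'$ is a child of $Q$, then*
$$D_n(Q')\le2^{-n}D_n(Q)+Cb_{Q'},\qquad\omega_{Q'}\le\tfrac12\omega_Q+Cb_{Q'},\qquad\omega_Q\lesssim\omega_{Q'}.\tag{3.8}$$

*Proof.* The first estimate in (3.7) follows from (W2). Together with $e_{Q'}=2^{-m}e_Q+b_{Q'}$ it gives the first two estimates in (3.8). Iteration yields $D_n(Q)\lesssim\sum_{B\supseteq Q}2^{-n(j-j_B)}b_B$. In particular $D_m(Q)\lesssim e_Q$, and the rest of (3.7) follows.

By equivalence of norms on polynomials modulo constants,
$$\omega_Q\lesssim e_Q+\sum_{n\ge1}[\pi_Q]_{n,Q}\lesssim e_Q+\sum_{n\ge1}[\pi_Q]_{n,Q'}\lesssim e_Q+b_{Q'}+\omega_{Q'}\lesssim\omega_{Q'}.\qquad\square$$

Next put
$$G_Q:=h_Q\max_\nu|\partial_\nu v_j(x_Q)|,\qquad N_Q:=e_Q+\sum_{n=2}^mD_n(Q).$$
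Call $Q$ *regular* if $Q^*\subset\Omega$ and $N_Q\le c_0G_Q$, and *singular* otherwise. We fix $c_0>0$ so small that, for regular $Q$ and a maximizing direction $\nu$,
$$h_Q|\partial_\nu v_j|\ge\tfrac34G_Q\ \text{ on }Q^*,\qquad G_Q\sim\omega_Q.\tag{3.9}$$

The part of $\mathcal F$ seen from $Q$ is described by
$$\mathcal I_Q:=\{I:|I|\le\omega_Q,\ \operatorname{dist}(I,y_Q)\le\Lambda\omega_Q\},\qquad\Phi_Q:=\Big(\sum_{I\in\mathcal I_Q}\big(|I|/\omega_Q\big)^{1-\sigma_0\tau_0}|c_I|^{\tau_0}\Big)^{1/\tau_0}.$$
Here $\Lambda$ is a large constant. It will have to exceed three constants, none of which depends on $\Lambda$. Set
$$Y_Q:=h_Q^\beta R_Q^p(\omega_Q/R_Q)^\zeta,\qquad E_Q:=h_Q^\beta R_Q^p(e_Q/R_Q)^\theta.$$
The intervals of $\mathcal I_Q$ lie in boundedly many dyadic intervals of length comparable to $\omega_Q$, all inside $[-CR_Q,CR_Q]$. So (3.5) gives $h_Q^\beta\Phi_Q\lesssim Y_Q$.

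Fix $\rho\in[\tau_0/\tau,1)$ and let
$$P_Q:=\begin{cases}(h_Q^\beta\Phi_Q)^\rho\,Y_Q^{1-\rho},&Q\text{ regular},\\ Y_Q,&Q\text{ singular}.\end{cases}$$
In both cases
$$h_Q^\beta\Phi_Q\lesssim P_Q\lesssim Y_Q.\tag{3.10}$$
The indicator that will drive the construction is
$$X_Q:=E_Q+U_Q,\qquad U_Q:=\sum_{B\supseteq Q}2^{-(m+\beta)(j_Q-j_B)}P_B.$$

**Proposition 3.2.** *If $|\lambda|=j\ge1$ and $Q=Q(\lambda)$, then $\big|\int_\Omega\mathcal F(v_j)\psi_\lambda\big|\lesssim X_Q$.*

*Proof.* Write $h=h_Q$, and note that $\|\psi_\lambda\|_{L_1}\lesssim h^\beta$. By (3.7) we can choose $R\sim R_Q$ with $D_0(B)+\omega_B\le R$ for all $B\supseteq Q$. We insert the expansion (3.2). Only those $I$ matter for which $\operatorname{supp}a_I$ meets $v_j(Q^*)$. They lie in $[-CR,CR]$.

*Intervals with $|I|\le\omega_Q$.* These belong to $\mathcal I_Q$ if $\Lambda$ is large. The supports of the $a_I$ have bounded overlap on each level. By (3.5), the total contribution of these intervals is therefore $\lesssim Y_Q$, which suffices if $Q$ is singular.

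Let $Q$ be regular, and put $Lg:=\partial_\nu(g/\partial_\nu v_j)$. Write $a=\bar a^{(m-1)}$ with $\bar a$ compactly supported. Since $Q^*\subset\Omega$, integration by parts gives
$$\int a_I(v_j)\psi_\lambda=(-|I|)^{m-1}\int\bar a_I(v_j)\,L^{m-1}\psi_\lambda .$$
By (3.9) and $D_n(Q)\le\omega_Q$, we have $|L^{m-1}\psi_\lambda|\lesssim h^{-\delta}\omega_Q^{1-m}$. Again by (3.9), the subset of $Q^*$ where $\bar a_I(v_j)\neq0$ has measure $\lesssim h^d|I|/\omega_Q$. The contribution is thus at most a constant times
$$h^\beta\sum_{I\in\mathcal I_Q}(|I|/\omega_Q)^m|c_I|.$$
If $\tau_0\le1$, the sum is at most $\Phi_Q$, because $m\ge t+1/2\ge1/\tau_0-\sigma_0$. If $\tau_0>1$, apply Hölder's inequality to the $O(\omega_Q/\ell)$ intervals of length $\ell$. They contribute $\lesssim(\ell/\omega_Q)^{m+\sigma_0-1}\Phi_Q$ to the sum, and this is summable over dyadic $\ell\le\omega_Q$. In both cases we obtain $Ch^\beta\Phi_Q\lesssim P_Q$.

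*Intervals with $\omega_Q<|I|=\ell\le R$.* Boundedly many intervals of each length matter. By (W3), Taylor's formula, and the chain rule,
$$\Big|\int_\Omega a_I(v_j)\psi_\lambda\Big|\lesssim h^\beta[a_I(v_j)]_{m,Q}\lesssim h^\beta\xi^m,\qquad\xi:=\max_{1\le n\le m}\big(D_n(Q)/\ell\big)^{1/n}.\tag{3.11}$$
Let $B_i$ be the $i$th ancestor of $Q=B_0$, and let $k\ge1$ be the first index with $\omega_{B_k}>\ell$. By (3.8), $\omega_{B_k}\sim\ell$. For $i<k$ we have $b_{B_i}\le\min\{\ell,2^{mi}e_Q\}$.

Put $\chi:=(e_Q/\ell)^{1/m}$. For $1\le n<m$, (3.8) gives
$$D_n(Q)\lesssim2^{-nk}\ell+\sum_{i\ge0}2^{-ni}\min\{\ell,2^{mi}e_Q\}\lesssim\ell\,(2^{-nk}+\chi^n).$$
Here the sum is split where the two bounds agree, as in Hedberg's inequality [11]. Also $D_m(Q)\lesssim\ell\chi^m$. Hence $\xi\lesssim2^{-k}+\chi$. If no such $k$ exists, the same argument gives $\xi\lesssim\chi$.

Suppose first that $k$ does not exist or that $2^{-k}\le\chi$. Then $\xi^m\lesssim e_Q/\ell$. By (3.3), and since $\theta<1$ and $e_Q\le\omega_Q$, all such intervals together contribute at most a constant times
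$$h^\beta\sum_{\ell>\omega_Q}R^p(\ell/R)^\theta\,\frac{e_Q}\ell\lesssim h^\beta R^{p-\theta}e_Q\,\omega_Q^{\theta-1}\lesssim E_Q.$$

Otherwise $2^{mk}e_Q<\ell$, and so $\sum_{i<k}b_{B_i}\le\ell$. Then $|v_j-v_{j-k}|\lesssim\ell$ on $Q^*$, whence $\operatorname{dist}(I,y_{B_k})\lesssim\omega_{B_k}$. For large $\Lambda$ this gives $I\in\mathcal I_{B_k}$, and $|c_I|\lesssim\Phi_{B_k}$ because $\ell\sim\omega_{B_k}$. Each ancestor arises from boundedly many $\ell$. These intervals therefore contribute at most a constant times
$$h^\beta\sum_k2^{-mk}\Phi_{B_k}\lesssim U_Q.$$

*The term $\mathcal F_R$.* By (3.2), the argument for (3.11) applies to $R^{-p}\mathcal F_R$ with $\ell=R$. No ancestor has $\omega_B>R$, so the contribution is $\lesssim h^\beta R^pe_Q/R\lesssim E_Q$. $\square$

### 3.3. Summation over trees

Given $K\ge1$ and $\eta>0$, call a cube $Q'$ *calm* if $e_{Q'}\le\eta2^{-mK}\omega_{Q'}$.

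**Lemma 3.3.** *There are constants $\eta,c_1,C_1>0$, independent of $K$, with the following property. Let $Q$ have level $j$, let $1\le k\le K$, and let $\mathcal C$ be the set of calm subcubes of $Q$ of level $j+k$. Then:*

(i) *$Y_{Q'}\le C_12^{-k(\beta+\zeta)}Y_Q$ for $Q'\in\mathcal C$.*

(ii) *$\sum_{Q'\in\mathcal C\text{ singular}}Y_{Q'}^\tau\le C_12^{-c_1k}Y_Q^\tau$.*

(iii) *If $Q$ is regular, then every $Q'\in\mathcal C$ is regular, and $\sum_{Q'\in\mathcal C}P_{Q'}^\tau\le C_12^{-c_1k}P_Q^\tau$.*

*Proof.* No constant in this proof depends on $k$ or $K$. For $Q'\in\mathcal C$ write $h'=h_{Q'}$ and
$$z:=e_Q+\sum_{Q'\subseteq B\subsetneq Q}b_B.$$
Then $e_{Q'}\le z\le2^{mk}e_{Q'}\le\eta\omega_{Q'}$. Lemma 3.1 gives
$$[v_{j+k}-v_j]_{n,Q'}+[v_{j+k}-\pi_Q]_{n,Q'}\lesssim z,\qquad0\le n\le m,\tag{3.12}$$
and $\omega_{Q'}\le2^{-k}\omega_Q+Cz$. For small $\eta$ it follows that
$$\omega_{Q'}\le\tfrac43\,2^{-k}\omega_Q,\qquad R_Q\le R_{Q'}\le R_Q+z\lesssim R_Q.\tag{3.13}$$
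This proves (i).

To prove (ii), we show that $\mathcal C$ contains $O(2^{k(d-1)})$ singular cubes. The cubes with $Q'^*\not\subset\Omega$ obey this bound because $\Omega$ is a Lipschitz domain.

Any other singular $Q'$ has $c_0G_{Q'}<N_{Q'}$. Since $D_1(Q')\le G_{Q'}+CD_2(Q')$, this implies $\omega_{Q'}\lesssim N_{Q'}$. For small $\eta$, (3.12) now gives
$$\sum_{n\ge1}[\pi_Q]_{n,Q'}\lesssim\omega_{Q'}\lesssim\sum_{n\ge2}[\pi_Q]_{n,Q'}.$$
Let $x\in Q'$. Expanding $\pi_Q$ at $x$, we find $\alpha$ with $|\alpha|\ge2$ and $h'^{|\alpha|}|D^\alpha\pi_Q(x)|\gtrsim\omega_{Q'}$. Write $D^\alpha\pi_Q=\partial_\nu g$, where $g$ is a derivative of $\pi_Q$ of order $|\alpha|-1\ge1$. Then
$$|g(x)|\le Ch'|\partial_\nu g(x)|,\qquad\partial_\nu g(x)\ne0.\tag{3.14}$$
A nonconstant univariate polynomial $f$ with complex roots $w_i$ satisfies $f'/f=\sum_i(\cdot-w_i)^{-1}$. Hence, on each line in direction $\nu$, the points satisfying (3.14) lie within $O(h')$ of one of fewer than $m$ roots. There are boundedly many pairs $(g,\nu)$. By Fubini's theorem, the cubes under consideration have total volume $O(h'h_Q^{d-1})$, which gives the claimed count.

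By (i) and (2.1), the sum in (ii) is therefore at most a constant times
$$2^{k(d-1)-k(\beta+\zeta)\tau}Y_Q^\tau=2^{-k\tau(\zeta-\sigma+1/\tau)}Y_Q^\tau.$$
Now (ii) follows from (3.6).

For (iii), let $Q$ be regular. By (3.13) and (3.9), $z\lesssim\eta2^{-k}G_Q$. From (3.8), (3.9), and (3.12) we get
$$G_{Q'}\ge(\tfrac34-C\eta)2^{-k}G_Q,\qquad N_{Q'}\le4^{-k}N_Q+Cz\le(\tfrac12c_0+C\eta)2^{-k}G_Q.$$
For small $\eta$, the cube $Q'$ is thus regular, and $\omega_{Q'}\sim2^{-k}\omega_Q$. Furthermore $\omega_{Q'}\le\frac23\omega_Q$ and $|y_{Q'}-y_Q|\lesssim\omega_Q$. Hence $\mathcal I_{Q'}\subset\mathcal I_Q$ if $\Lambda$ is large.

If $I\in\mathcal I_{Q'}$, then $|v_j(x_{Q'})-\inf I|\lesssim2^{-k}\omega_Q$. Along a column of subcubes in the direction $\nu$ of (3.9), the values $v_j(x_{Q'})$ are monotone, with increments $\gtrsim2^{-k}\omega_Q$ in modulus. So a given $I$ belongs to $O(2^{k(d-1)})$ of the sets $\mathcal I_{Q'}$. Consequently
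$$\sum_{Q'\in\mathcal C}\Phi_{Q'}^{\tau_0}\lesssim2^{k(d-1)}2^{k(1-\sigma_0\tau_0)}\Phi_Q^{\tau_0}=2^{k\beta\tau_0}\Phi_Q^{\tau_0}.$$
Since $\rho\tau\ge\tau_0$, this implies $\sum_{Q'\in\mathcal C}(h'^\beta\Phi_{Q'})^{\rho\tau}\lesssim(h_Q^\beta\Phi_Q)^{\rho\tau}$. By (i), the remaining factor $Y_{Q'}^{(1-\rho)\tau}$ in $P_{Q'}^\tau$ supplies the decay in (iii). $\square$

**Proposition 3.4.** *For every $Q\in\mathcal D$,*
$$\sum_{Q'\subseteq Q}X_{Q'}^\tau\lesssim X_Q^\tau+\sum_{Q'\subseteq Q}E_{Q'}^\tau.$$

*Proof.* Fix $K$ with $C_12^{-c_1K}\le1/4$. If $Q'$ is not calm, then $\omega_{Q'}\lesssim e_{Q'}$. Since $\zeta\ge\theta$ and $e_{Q'}\le R_{Q'}$, this gives $P_{Q'}\lesssim Y_{Q'}\lesssim E_{Q'}$.

By Lemma 3.3(i) and (3.10), there is $A\ge1$ such that, for every cube $B$, the sum of $P_{Q'}^\tau$ over its calm subcubes of level $j_B+K$ is at most $AY_B^\tau/4$. Put $\Pi_B:=P_B^\tau$ for regular $B$ and $\Pi_B:=AY_B^\tau$ for singular $B$. Parts (ii) and (iii) of the lemma show that, in either case,
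$$\sum_{Q'\subset B,\ j_{Q'}=j_B+K}\Pi_{Q'}\le\tfrac12\Pi_B+C\sum_{Q'\subset B,\ j_{Q'}=j_B+K}E_{Q'}^\tau.$$

Let $S_k$ and $\mathcal E_k$ be the sums of $\Pi_{Q'}$ and $E_{Q'}^\tau$ over the subcubes of $Q$ of level $j_Q+k$. We have shown that $S_{k+K}\le S_k/2+C\mathcal E_{k+K}$. For $k<K$, parts (i) and (iii) give $S_k\lesssim P_Q^\tau+\mathcal E_k$. Iterating and summing, we obtain
$$\sum_{Q'\subseteq Q}P_{Q'}^\tau\lesssim P_Q^\tau+\sum_{Q'\subseteq Q}E_{Q'}^\tau.$$

Finally, for $Q'\subseteq Q$,
$$U_{Q'}=2^{-(m+\beta)(j_{Q'}-j_Q)}U_Q+\sum_{Q'\subseteq B\subsetneq Q}2^{-(m+\beta)(j_{Q'}-j_B)}P_B.$$
By (3.4), $m>\sigma$, that is, $(m+\beta)\tau>d$. The assertion follows from (2.2) and $P_Q\le U_Q\le X_Q$. $\square$

The next lemma accounts for critical growth and for the form of (3.4).

**Lemma 3.5.** *We have $\|(X_Q)\|_{\ell_\tau}\lesssim1+\|\mathbf v\|_{\ell^w_\tau}$, with a constant that depends on $\mathbf v$ only through an upper bound for $\|\mathbf v\|$.*

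*Proof.* On level $0$ we have $\omega_Q\lesssim e_Q$, hence $X_Q\lesssim E_Q$. By Proposition 3.4 it suffices to estimate $(E_Q)$. Write
$$E_Q=Z_Q\,(h_Q^\delta e_Q)^\theta,\qquad Z_Q:=h_Q^{\beta-\theta\delta}R_Q^{p-\theta}.$$
Both $\beta-\theta\delta$ and $m+\delta$ are positive. By (2.1) and (3.4),
$$\beta-\theta\delta+\theta\min\{d/\tau,\,m+\delta\}=\beta+\theta\min\{sd+t,\,m\}>d/\tau.$$
We can therefore choose $r_1,r_2$ with
$$r_1>\tau,\qquad r_1(m+\delta)>d,\qquad r_2(\beta-\theta\delta)>d,\qquad\frac\theta{r_1}+\frac1{r_2}\ge\frac1\tau.$$
For every $r>0$, the sequence $(h_B^\delta b_B)$ has $\ell_r$ quasi norm $\lesssim1+\|\mathbf v\|_{\ell_r}$. Thus (2.2), with $\gamma=m+\delta$, gives
$$\|(h_Q^\delta e_Q)\|_{\ell_{r_1}}\lesssim1+\|\mathbf v\|_{\ell_{r_1}}\lesssim1+\|\mathbf v\|_{\ell^w_\tau}.$$
By Hölder's inequality, it remains to bound $\|(Z_Q)\|_{\ell_{r_2}}$ in terms of $\|\mathbf v\|$.

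If $\delta\le0$, this follows from $R_Q\lesssim(1+j_Q)(1+\|\mathbf v\|)$ and $r_2(\beta-\theta\delta)>d$.

If $\delta>0$, then $Z_Q=(h_Q^\delta R_Q)^{p^*-\theta}$. The exponent $r:=r_2(p^*-\theta)$ satisfies $r>d/\delta>2$. So (2.2), with $\gamma=\delta$, gives $\|(h_Q^\delta R_Q)\|_{\ell_r}\lesssim1+\|\mathbf v\|$. $\square$

### 3.4. The main result

Given $\mathbf u\in\mathcal A^s$ and $\varepsilon>0$, we construct a tree as follows.

*Step 1.* Choose a smallest, or near best [2], tree $\mathcal T_0$ with $\|\mathbf u-\mathbf u|_{\mathcal T_0}\|\le\varepsilon$, and put $\mathbf v:=\mathbf u|_{\mathcal T_0}$. Let $\mathcal S_0$ consist of the cubes of level $0$ and of all $Q$ such that $Q^*$ meets $Q(\mu)^*$ for some $\mu\in\mathcal T_0$ with $|\mu|\ge j_Q$. This is a tree of cubes. Set $\mathcal S:=\mathcal S_0$ and $\vartheta:=\varepsilon$.

*Step 2.* As long as an outer leaf $Q$ of $\mathcal S$ has $X_Q>\vartheta$, add it to $\mathcal S$.

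*Step 3.* Let $\mathcal L$ be the set of outer leaves of $\mathcal S$. If $\sum_{Q\in\mathcal L}X_Q^2>\varepsilon^2$, halve $\vartheta$ and return to Step 2. Otherwise let $\mathcal T$ be the smallest tree containing all $\lambda$ with $Q(\lambda)\in\mathcal S$.

**Theorem 3.6.** *Let $t>0$, and let $\Psi$ satisfy* (W1)–(W3) *with $m\ge\max\{2,t+1/2\}$. Let $\mathcal F$ satisfy Assumptions* G *and $\mathrm M(s_0,\theta)$, and let $s$ satisfy (3.4). Then, for every $\mathbf u\in\mathcal A^s$ and $\varepsilon>0$, the construction terminates and*
$$\|\mathbf F(\mathbf u)-\mathbf F(\mathbf u)|_{\mathcal T}\|\lesssim\varepsilon,\qquad\#\mathcal T\lesssim1+(1+\|\mathbf u\|_{\mathcal A^s})^{1/s}\varepsilon^{-1/s}.\tag{3.15}$$
*Consequently,*
$$\|\mathbf F(\mathbf u)\|_{\mathcal A^s}\lesssim1+\|\mathbf u\|_{\mathcal A^s}.\tag{3.16}$$
*The constants are independent of $\varepsilon$ and depend on $\mathbf u$ only through an upper bound for $\|\mathbf u\|$.*

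*Proof.* Put $M:=1+\|\mathbf u\|_{\mathcal A^s}$. Suppose that $Q^*$ meets $Q(\mu)^*$ with $|\mu|\ge j_Q$. By (W1), the ancestor of $\mu$ on level $j_Q$ has its cube within $Ch_Q$ of $Q$. Hence
$$\#\mathcal S_0\lesssim1+\#\mathcal T_0\lesssim1+(M/\varepsilon)^{1/s}.$$
In the same way, every $\lambda\in\mathcal T$ has its cube within $C2^{-|\lambda|}$ of a cube of $\mathcal S$ of the same level. So $\#\mathcal T\lesssim\#\mathcal S$.

By Lemma 3.5, $\sum_QX_Q^\tau\lesssim M^\tau$. Thus Step 2 ends, and when it does,
$$\#(\mathcal S\setminus\mathcal S_0)\lesssim(M/\vartheta)^\tau,\qquad\sum_{Q\in\mathcal L}X_Q^2\lesssim\vartheta^{2-\tau}M^\tau.$$
In particular the construction terminates. If the final threshold is $\vartheta=\varepsilon$, then $(M/\vartheta)^\tau\le1+(M/\varepsilon)^{1/s}$, because $\tau<1/s$. Otherwise the test failed for $2\vartheta$, so that $\varepsilon^2\lesssim\vartheta^{2-\tau}M^\tau$. Since $2\tau/(2-\tau)=1/s$, this gives $(M/\vartheta)^\tau\lesssim(M/\varepsilon)^{1/s}$. The cardinality bound follows.

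Now let $Q\in\mathcal L$ and $Q'\subseteq Q$. Then $Q'\notin\mathcal S_0$, so $b_{Q'}=0$ and $v=v_{j_{Q'}}$ on $Q'^*$, where $v=\sum v_\mu\psi_\mu$. It follows that
$$E_{Q'}=2^{-(\beta+\theta m)(j_{Q'}-j_Q)}E_Q.$$
Since $\theta m>\sigma$, we get $\sum_{Q'\subseteq Q}E_{Q'}^\tau\lesssim E_Q^\tau$. Propositions 3.2 and 3.4 now yield
$$\|\mathbf F(\mathbf v)-\mathbf F(\mathbf v)|_{\mathcal T}\|^2\lesssim\sum_{Q\in\mathcal L}\Big(\sum_{Q'\subseteq Q}X_{Q'}^\tau\Big)^{2/\tau}\lesssim\sum_{Q\in\mathcal L}X_Q^2\le\varepsilon^2.$$
Together with (3.1), this proves (3.15).

For $N$ larger than a constant, the choice $\varepsilon=CMN^{-s}$ gives $\#\mathcal T\le N$. For the remaining $N$ we use $\|\mathbf F(\mathbf u)\|\lesssim1$, which follows from (3.1). This proves (3.16). $\square$

*Remark 3.7.* Parameters $\theta,\rho$ that are admissible for one rate are admissible for all smaller rates, so one tree serves for all of them. Indicators are needed only on $\mathcal S\cup\mathcal L$, and their number obeys the bound in (3.15). We make no claim about the arithmetic cost of a single indicator. The cardinality bound contains $1+\|\mathbf u\|_{\mathcal A^s}$ where [7, (3.15)] has $\|\mathbf u\|_{\mathcal A^s}$, while (3.16) has the same form as in [7].

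## 4. Necessity of the basic assumption

For lower bounds we need a basis that is generated by $\varphi$ and $a$ in part of the domain.

**(W4)** There is an open cube $\Omega_0\subset\Omega$ such that, for all sufficiently large $l$ and all $k\in\mathbb Z^d$:

- If $2^{\delta l}a(2^lx_1-k_1)\prod_{\nu\ge2}\varphi(2^lx_\nu-k_\nu)$ is supported in $\Omega_0$, it belongs to $\Psi$, up to a factor bounded above and below.
- If $\prod_\nu\varphi(2^lx_\nu-k_\nu)$ is supported in $\Omega_0$, it is a linear combination of those $\psi_\mu$ with $|\mu|\le l+C$ whose cubes lie within $C2^{-|\mu|}$ of its support.

The tensor product bases on a cube obtained from [8] with $\varphi,a\in C^m$, normalized in $H^t$, satisfy (W1)–(W4).

We call $\mathbf F$ *bounded on $\mathcal A^s$* if it maps bounded subsets of $\mathcal A^s$ into bounded subsets. For a dyadic interval $J$, form a sequence $\mathbf c(J)$ as follows: each $I\subseteq J$ with $|I|=2^{-i}|J|$ contributes $2^{i(d-1)}$ copies of $2^{-i\beta}|c_I|$. By (2.1), $\Phi_s(J)=\|\mathbf c(J)\|_{\ell_\tau}$ for every $s$. Finally, put
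$$\theta(s):=\frac{sd-t}{sd+t},\qquad s>t/d.$$

The test functions below consist of many small affine pieces placed on a plateau. Constructions of this kind are classical in the study of composition operators; see [3, 9].

**Lemma 4.1.** *Assume* (W1)–(W4) *and Assumption* G*, and let $\mathbf F$ be bounded on $\mathcal A^s$ for some $s>t/d$. Then, for dyadic $J\subset[-R,R]$,*
$$\|\mathbf c(J)\|_{\ell_\tau^w}\le C_R\big(|J|/R\big)^{\theta(s)}.\tag{4.1}$$
*If $t<d/2$, then $C_R\lesssim R^{p^*}(1+\log R)^{sp^*}$.*

*Proof.* After a dyadic translation we may assume that $0\in\Omega_0$. Choose $L$ so that $[-L,L]^d$ contains the supports of all functions
$$a(2^ix_1-k_1)\prod_{\nu\ge2}\varphi(2^ix_\nu-k_\nu),\qquad i\ge0,\quad0\le k_1,\dots,k_d<2^i.\tag{4.2}$$
The integer translates of $\varphi\otimes\dots\otimes\varphi$ reproduce affine functions. Hence some finite combination $g_1$ of them equals $x_1$ on $[-L,L]^d$. Take an integer $L'\ge L$ with $\operatorname{supp}g_1\subset(-L',L')^d$, and a finite combination $g_0$ that equals $1$ on $[-2L',2L']^d$.

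For $n\ge0$ and $j\ge j_1$, where $j_1$ is a large constant, put
$$u(x):=(\inf J)\,g_0(2^jx)+|J|\sum_{z\in2L'\{0,\dots,2^n-1\}^d}g_1(2^{j+n}x-z).\tag{4.3}$$
By (W4) and (W1), the coefficients of the two terms are supported in trees with $O(1+j)$ and $O(j+2^{nd})$ nodes. Interpolation between $L_2$ and $H^m$ bounds their $H$ norms by $CR2^{-j\delta}$ and $C|J|2^{-(j+n)\delta}2^{nd/2}$. Therefore
$$\|\mathbf u\|_{\mathcal A^s}\lesssim(1+j)^s2^{-j\delta}\big(R+|J|2^{n(sd+t)}\big).\tag{4.4}$$

In the variable $x'=2^{j+n}x-z$ we have $u=\inf J+|J|x_1'$ on $[-L,L]^d$. Test $\mathcal F(u)$ with the functions (4.2) in this variable, normalized as in (W4). Each gives a coefficient of modulus comparable to $2^{-(j+n+i)\beta}|c_I|$, where $I=\inf J+2^{-i}|J|[k_1,k_1+1)$. Thus, up to factors bounded above and below in modulus, $\mathbf F(\mathbf u)$ contains $2^{nd}$ disjoint copies of $2^{-(j+n)\beta}\mathbf c(J)$. It follows that
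$$\|\mathbf F(\mathbf u)\|_{\mathcal A^s}\gtrsim2^{-j\beta}2^{n\sigma}\|\mathbf c(J)\|_{\ell_\tau^w}.\tag{4.5}$$

Let $n$ be maximal with $2^{n(sd+t)}\le R/|J|$. Then $2^{-n\sigma}\lesssim(|J|/R)^{\theta(s)}$.

If $\delta\le0$, take $j=j_1$. By (4.4), $\|\mathbf u\|_{\mathcal A^s}\lesssim R$, and (4.5) gives (4.1).

If $\delta>0$, take the least $j\ge j_1$ with $(1+j)^s2^{-j\delta}R\le1$. Then $\|\mathbf u\|_{\mathcal A^s}\lesssim1$ and $2^{j\beta}\lesssim R^{p^*}(1+\log R)^{sp^*}$. Again (4.5) gives the assertion. $\square$

Define
$$s^*(\mathcal F):=\sup\{s>t/d:\ \mathrm M(s,\theta(s))\text{ holds}\}.$$
When $t\ge d/2$, we allow the constant in (3.3) to depend on $R$ in this definition. Proposition 5.1 below shows that $s^*(\mathcal F)\ge(1+t)/d$ under Assumption G.

**Theorem 4.2.** *Assume* (W1)–(W3) *and Assumption* G.

(i) *$\mathbf F$ is bounded on $\mathcal A^s$ whenever $0<s<\min\{s^*(\mathcal F),(m-t)/d\}$.*

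(ii) *Assume in addition* (W4)*, and $q<p^*$ if $t<d/2$. Then $\mathbf F$ is not bounded on $\mathcal A^s$ for any $s>s^*(\mathcal F)$.*

*Proof.* (i) Choose $s_0>s$ in the set that defines $s^*(\mathcal F)$. We have $sd+t<m$, and $(sd-t)/(sd+t)$ is strictly increasing in $s$. So (3.4) holds with $\theta=\theta(s_0)$. For $t<d/2$, Theorem 3.6 applies directly.

Suppose that $t>d/2$, or that $t=d/2$ and $s>1/2$. Then $\sup_QR_Q\lesssim1+\|\mathbf u\|_{\mathcal A^s}$. In the first case this follows from $\delta<0$, and in the second from $\ell_\tau^w\subset\ell_1$. Section 3 uses (3.3) only for $R\lesssim\sup_QR_Q$. Its conclusion therefore holds uniformly on bounded subsets of $\mathcal A^s$.

In the remaining case $t=d/2$ and $s\le1/2$, we have $s<(1+t)/d$, and Proposition 5.1 applies.

(ii) Suppose that $\mathbf F$ is bounded on $\mathcal A^s$, and let $t/d<s'<s$. Put $1/\tau'=s'+1/2$ and $\varkappa:=\tau/\tau'\in(0,1)$. Since $\int a=0$, Assumption G gives $\|\mathbf c(J)\|_{\ell_\infty}\lesssim R^q|J|/R$. By Lemma 4.1,
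$$\Phi_{s'}(J)\lesssim\|\mathbf c(J)\|_{\ell^w_\tau}^{\varkappa}\|\mathbf c(J)\|_{\ell_\infty}^{1-\varkappa}\lesssim C_R^\varkappa R^{q(1-\varkappa)}\big(|J|/R\big)^{\theta(s')}.$$
If $t<d/2$, then $C_R^\varkappa R^{q(1-\varkappa)}\lesssim R^{p^*}$ because $q<p^*$. In all cases we obtain $s'\le s^*(\mathcal F)$. Letting $s'\to s$ gives $s\le s^*(\mathcal F)$. $\square$

Lemma 4.1 also yields a barrier common to all nonpolynomial functions, in the spirit of Dahlberg's degeneracy theorem [9].

**Corollary 4.3.** *Let $t<d/2$ and $m>p^*$, and assume* (W1)–(W4) *and Assumption* G*. If $\mathbf F$ is bounded on $\mathcal A^s$ for some $s$ with $s(d-1)>p^*+t+1/2$, then $\mathcal F$ is a polynomial.*

*Proof.* Fix $I$, and apply (4.1) to the interval $J=[0,R)$ or $[-R,0)$ containing it. This gives
$$(R/|I|)^{\sigma-1/\tau}|c_I|\lesssim R^{p^*}(1+\log R)^{sp^*}.$$
Since $\sigma-1/\tau>p^*$, letting $R\to\infty$ shows that $c_I=0$. By (3.2), $\mathcal F=\mathcal F_R$ and $|\mathcal F^{(m)}|\lesssim R^{p^*-m}$ on $[-R,R]$ for every $R$. Hence $\mathcal F^{(m)}=0$. $\square$

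## 5. Verification of the assumptions

Throughout this section we assume (W1)–(W3).

### 5.1. Smooth nonlinearities

We first obtain the ranges of [7] for our class of bases, now with the critical exponent included.

**Proposition 5.1.** *Under Assumption* G*, the conclusions of Theorem 3.6 hold for $0<s<(r+t)/d$ in each of the following cases:*

(i) *$r=1$.*

(ii) *$r$ is an integer with $1\le r\le\min\{m,p\}$, $\mathcal F\in C^r$, and $|\mathcal F^{(r)}(y)|\lesssim(1+|y|)^{p-r}$.*

(iii) *$r=m$ and $\mathcal F$ is a polynomial.*

*In cases* (i) *and* (ii)*, $\mathrm M(s_0,1)$ holds for $t/d<s_0<(r+t)/d$.*

*Proof.* In cases (i) and (ii), the vanishing moments of $a$ give $|c_I|\lesssim R^p(|I|/R)^r$ for $I\subset[-R,R]$. For $\sigma_0<r$ it follows that
$$\Phi_{s_0}(J)\lesssim R^p(|J|/R)^r\Big(\sum_{i\ge0}2^{i(\sigma_0-r)\tau_0}\Big)^{1/\tau_0}\lesssim R^p|J|/R.$$
In case (iii), choose $a$ with so many vanishing moments that all $c_I$ vanish. In each case Theorem 3.6 applies with $\theta=1$. $\square$

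### 5.2. Powers

Let $\mathcal F(y)=A_+\max\{y,0\}^q+A_-\max\{-y,0\}^q$, where $q\ge1$, and $q\le p^*$ if $t<d/2$. This includes $|y|^q$ and $|y|^{q-1}y$.

**Theorem 5.2.** *The conclusions of Theorem 3.6 hold for all $s>0$ with*
$$s(d-1)<q+t+\tfrac12\qquad\text{and}\qquad s<\frac{m+t}d.\tag{5.1}$$
*Conversely, assume that* (W4) *holds, that $m>q$, and that $\mathcal F$ is not a polynomial. Then there is a finitely supported $\mathbf u$ such that $\mathbf F(\mathbf u)\notin\mathcal A^s$ whenever $s(d-1)>q+t+1/2$.*

*Proof.* Assumption G is clear. Choose $s_0>\max\{s,t/d\}$ that also satisfies (5.1). Then $\sigma_0<\min\{m,q+1/\tau_0\}$. Take $a$ with $m'\ge\max\{m,q\}$ vanishing moments. For $I=\ell[k,k+1)$, homogeneity and Taylor's formula give
$$c_I=\ell^qc_{[k,k+1)},\qquad|c_{[k,k+1)}|\lesssim(1+|k|)^{q-m'}.$$
The subintervals of $J$ of length $2^{-i}|J|$ correspond to $2^i$ distinct values of $k$. Hence
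$$\begin{aligned}\Phi_{s_0}(J)^{\tau_0}&\lesssim|J|^{q\tau_0}\sum_{i\ge0}2^{-i(1+(q-\sigma_0)\tau_0)}\sum_{k=1}^{2^i}k^{(q-m')\tau_0}\\&\lesssim|J|^{q\tau_0}\sum_{i\ge0}(1+i)\Big(2^{-i(1+(q-\sigma_0)\tau_0)}+2^{-i(m'-\sigma_0)\tau_0}\Big)\lesssim|J|^{q\tau_0}.\end{aligned}$$
Since $|J|^q\le R^p|J|/R$, Assumption $\mathrm M(s_0,1)$ holds, and Theorem 3.6 applies.

For the converse, let $a$ be the wavelet in (W4). Some $c_{[k,k+1)}$ is nonzero. Otherwise (3.2) would give $\mathcal F\in C^m$. Then $\mathcal F^{(m)}$ would be continuous and homogeneous of negative degree, hence zero, and $\mathcal F$ would be a polynomial.

Take $u$ as in (4.3) with $n=0$ and $j=j_1$, and with $J=[0,1)$ if $k\ge0$ and $J=[-1,0)$ otherwise. For every large $i$, the sequence $\mathbf F(\mathbf u)$ has $2^{i(d-1)}$ entries at scale $2^{-j_1-i}$ whose modulus is comparable to $2^{-i(q+\beta)}$. Membership in $\ell_\tau^w$ therefore requires $(d-1)/\tau\le q+\beta$, that is, $s(d-1)\le q+t+1/2$. $\square$

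*Remark 5.3.* Theorem 3.2 of [7] gives the range $s<(2\gamma-d)/(2d)$ under a local action hypothesis that forces $|\mathbf F(\mathbf u)_\lambda|=O(2^{-\gamma|\lambda|})$ for finitely supported $\mathbf u$. In the last example this requires $\gamma\le q+\beta$. So no verification of that hypothesis can give more than $s<(q+t)/d$. In particular, the rounding in [7, Theorem 4.1(ii)] has to be read as the integer part.

*Remark 5.4.* For $d\ge2$ and wavelets of high order, $\mathcal F(y)=\max\{y,0\}^{p^*}$ shows that the barrier in Corollary 4.3 cannot be lowered. Theorems 4.2 and 5.2 do not decide what happens when $s$ equals the threshold.

## REFERENCES

[1] A. Barinka, W. Dahmen, and R. Schneider, *Fast computation of adaptive wavelet expansions*, Numer. Math., 105 (2007), pp. 549–589.

[2] P. Binev and R. DeVore, *Fast computation in adaptive tree approximation*, Numer. Math., 97 (2004), pp. 193–217.

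[3] G. Bourdaud, *Fonctions qui opèrent sur les espaces de Besov et de Triebel*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 10 (1993), pp. 413–422.

[4] G. Bourdaud and Y. Meyer, *Fonctions qui opèrent sur les espaces de Sobolev*, J. Funct. Anal., 97 (1991), pp. 351–360.

[5] G. Bourdaud, M. Moussai, and W. Sickel, *An optimal symbolic calculus on Besov algebras*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 23 (2006), pp. 949–956.

[6] G. Bourdaud and W. Sickel, *Composition operators on function spaces with fractional order of smoothness*, RIMS Kôkyûroku Bessatsu, B26 (2011), pp. 93–132.

[7] A. Cohen, W. Dahmen, and R. DeVore, *Sparse evaluation of compositions of functions using multiscale expansions*, SIAM J. Math. Anal., 35 (2003), pp. 279–303.

[8] A. Cohen, I. Daubechies, and P. Vial, *Wavelets on the interval and fast wavelet transforms*, Appl. Comput. Harmon. Anal., 1 (1993), pp. 54–81.

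[9] B. E. J. Dahlberg, *A note on Sobolev spaces*, in Proc. Sympos. Pure Math. 35, Part 1, AMS, Providence, RI, 1979, pp. 183–185.

[10] I. Daubechies, *Ten Lectures on Wavelets*, SIAM, Philadelphia, 1992.

[11] L. I. Hedberg, *On certain convolution inequalities*, Proc. Amer. Math. Soc., 36 (1972), pp. 505–510.

[12] D. Kateb, *On the boundedness of the mapping $f\mapsto|f|^\mu$, $\mu>1$, on Besov spaces*, Math. Nachr., 248/249 (2003), pp. 110–128.

[13] P. Oswald, *On the boundedness of the mapping $f\to|f|$ in Besov spaces*, Comment. Math. Univ. Carolin., 33 (1992), pp. 57–66.

[14] N. Rekatsinas and R. Stevenson, *An optimal adaptive wavelet method for first order system least squares*, Numer. Math., 140 (2018), pp. 191–237.

[15] T. Runst and W. Sickel, *Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations*, de Gruyter, Berlin, 1996.

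[16] H. Triebel, *The Structure of Functions*, Birkhäuser, Basel, 2001.

[17] Y. Yomdin, *Volume growth and entropy*, Israel J. Math., 57 (1987), pp. 285–300.
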